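# The overlap distribution of the spherical spin glass and the first gaps at the soft edge of the GOE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overlaps of the spherical $p=2$ spin glass with GOE couplings, in zero field and at fixed temperature $0<T<1$. The overlap concentrates at $\pm q_*$, where $q_*=1-T$, and we determine its density at fixed $|q|<q_*$ as $N\to\infty$. In a typical sample this density is $\exp[-Ng(q_*-|q|)/2T]$ times a prefactor that we compute, $g$ being the gap between the two largest eigenvalues. It exceeds by a stretched exponential factor the prediction $\exp[-Ng(1-q^2)/2T]$ of Monthus and Garel, which Perret and Schehr used as an application of the gap distribution. The disorder average is asymptotic to $a_1N^{-2/3}$ times an explicit Bessel integral, where $a_1$ is the small-gap amplitude of the GOE. For several replicas, small neighbourhoods of an overlap matrix $Q$ such that $Q-TI$ is positive semidefinite of rank $k\ge2$ have averaged probability of order $N^{-(k-1)(k+2)/6}$. In particular, small fixed violations of ultrametricity have averaged probability of exact order $N^{-2/3}$. Finally, the averaged squared distance from the overlap to $\pm q_*$ is asymptotic to $a_1T^2N^{-2/3}\ln N$.

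## 1. Introduction

The low temperature phase of the spherical spin glass [1] is governed by the edge of a random matrix spectrum. Its free energy has Tracy–Widom fluctuations [2], and its late time dynamics involves the eigenvalues next to the largest one [3]. We take the couplings $J$ from the Gaussian Orthogonal Ensemble (GOE), with entries of variance $(1+\delta_{ij})/N$. The eigenvalues $\lambda_1>\dots>\lambda_N$ then have a joint probability density function (PDF) proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)\;e^{-\frac N4\sum_i\lambda_i^2}.\tag{1}$$

A configuration is a unit vector $\sigma\in\mathbb R^N$, with Gibbs weight

$$e^{b\,\sigma\cdot J\sigma},\qquad b=\frac N{2T},\qquad 0<T<1.\tag{2}$$

Brackets denote Gibbs averages. An overline and $\Pr$ refer to the disorder. We set $q_*=1-T$, $d_j=\lambda_1-\lambda_j$ and $g=d_2$.

Perret and Schehr [4, 5] described the crowding of eigenvalues near $\lambda_1$ by two quantities: the density of the distances $d_j$, and the PDF of the first gap $g$. For the GOE they argued that the limiting PDF of $r=N^{2/3}g$ behaves as

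$$\tilde p_{\rm typ}(r)\sim a_1r,\qquad r\to0.\tag{3}$$

One of their two applications (Section 2.2 of Ref. [5]) concerns the PDF $P_J(q)$ of the overlap $\sigma^1\cdot\sigma^2$ of two independent replicas. It rests on the low temperature formula of Monthus and Garel [6],

$$P_J(q)\propto\exp\Big[-\frac{Ng}{2T}(1-q^2)\Big].\tag{4}$$

Averaging Eq. (4) gives the Laplace transform of the PDF of the gap, which by Eq. (3) is of order $N^{-2/3}$.

Rigorous results concern other scales. Panchenko and Talagrand [7] proved that the overlap concentrates at $\pm q_*$. They also proved that an overlap matrix $Q$ has no extensive free energy cost exactly when $Q\succeq TI$. This region contains non-ultrametric matrices, so that ultrametricity holds only in a weak sense. The window of width $N^{-1/3}$ around the peaks is described, for typical samples, in Refs. [8, 9]. Banerjee and Jana [10] studied the overlap law for prescribed spectra with two nearly equal top eigenvalues. The relevant finite rank spherical integrals are known at exponential order [11]. To our knowledge, no sharp estimate was available for the GOE model between the peaks.

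Here we obtain such estimates. They confirm the exponents $1/3$ and $2/3$ of Ref. [6], but they show that Eq. (4) is incorrect. That formula is obtained by keeping one replica in the ground state, whereas it is cheaper to move both. If $e_1,e_2$ are the two top eigenvectors, the pair

$$\sigma^{1,2}=e_1\cos\theta\pm e_2\sin\theta,\qquad\cos2\theta=q\ge0,$$

costs only $bg(1-q)$. Our task is to control the entropy of the remaining modes, both in typical samples and in the rare samples that dominate averages.

Section 2 states the results. Section 3 contains the random matrix estimates, Section 4 treats fixed couplings, and Section 5 performs the average.

## 2. Two different regimes: typical and rare samples

Let $R=(\sigma^a\cdot\sigma^c)_{a,c\le n}$ be the overlap matrix of $n\ge2$ independent replicas. It is a *correlation matrix*, that is, positive semidefinite with unit diagonal. Let $P_J(Q)$ be the PDF of its entries above the diagonal. We write $Q=TI+q_*G$. "Locally uniformly in $G$" means uniformly on compact sets of positive definite correlation matrices.

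For a symmetric $k\times k$ matrix $B$, the Bingham law on the unit sphere of $\mathbb R^k$ is

$$\nu_B(d\omega)=\frac{e^{-\omega\cdot B\omega}}{M(B)}\,d\omega,\qquad M(B)=\int e^{-\omega\cdot B\omega}\,d\omega.\tag{5}$$

Here and below $d\omega$, $dO$ and $dE$ are the invariant probability measures on unit vectors, orthogonal matrices and orthonormal frames. We use the polar decomposition $U=EA^{1/2}$ of an $m\times n$ matrix with $m\ge n$, for which [12]

$$dU=c_{m,n}(\det A)^{(m-n-1)/2}\,dA\,dE,\qquad c_{m,n}=\frac{\pi^{mn/2}}{\Gamma_n(m/2)},\tag{6}$$

where $\Gamma_n$ is the multivariate gamma function. When $k=n$, the Gram matrix of $n$ independent samples from $\nu_B$ therefore has the PDF

$$\Psi_B(G)=\frac{c_{n,n}}{c_{n,1}^{\,n}}\;\frac{\int e^{-\operatorname{tr}(BOGO^T)}\,dO}{\sqrt{\det G}\;M(B)^n}.\tag{7}$$

### 2.1 The overlap distribution in a given sample

Fix $0<\delta<1/6$. We call a symmetric matrix $J$ *$(n,\delta)$-regular* if

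$$d_N\le5,\qquad\lambda_n-\lambda_{n+1}\ge N^{2\delta-1},\qquad\sup_{\lambda_n\le\ell\le\lambda_1}\Big|\frac1N\sum_{j>n}\frac1{\ell-\lambda_j}-1\Big|\le N^{-\delta}.\tag{8}$$

No lower bound is imposed on the gaps among the first $n$ eigenvalues.

**Theorem 1.** *Fix $T$, $n$ and $\delta$. Uniformly over $(n,\delta)$-regular matrices, and locally uniformly in $G$,*

$$P_J(TI+q_*G)=\big(1+O(N^{-\delta})\big)\,\mathcal D_n\;q_*^{-n(n-1)/2}\,\Psi_B(G),\tag{9}$$

*where $B=bq_*\operatorname{diag}(d_1,\dots,d_n)$ and*

$$\mathcal D_n=\prod_{a=2}^n\Big[e^{-Nd_a/2}\prod_{j>n}\Big(1-\frac{d_a}{d_j}\Big)^{-1/2}\Big].\tag{10}$$

*A GOE matrix is $(n,\delta)$-regular with probability tending to one, and $\ln\mathcal D_n$ is then tight.*

For two replicas, $c_{2,2}=c_{2,1}=\pi$ and the angular integrals are Bessel functions. Equation (9) becomes

$$P_J(q)=\big(1+O(N^{-\delta})\big)\,\frac{\mathcal D_2}{\pi\sqrt{q_*^2-q^2}}\;\frac{I_0(2\kappa q/q_*)}{I_0(\kappa)^2},\qquad\kappa=\frac{Nq_*g}{4T}.\tag{11}$$

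Both observables of Ref. [5] appear: the gap fixes $\kappa$, and the other distances $d_j$ enter through $\mathcal D_2$.

In a typical GOE sample $\kappa$ is of order $N^{1/3}$. Since $I_0(x)\sim e^x/\sqrt{2\pi x}$, we obtain

$$\ln P_J(q)=-\frac{Ng}{2T}\,(q_*-|q|)+O_{\Pr}(1)+\begin{cases}\frac16\ln N,&0<|q|<q_*,\\[2pt]\frac13\ln N,&q=0,\end{cases}\tag{12}$$

for fixed $q$, where $O_{\Pr}(1)$ denotes a tight random variable. The true PDF thus exceeds the right side of Eq. (4) by a factor of at least $\exp[\frac{Ng}{2T}(T+|q|-q^2)]$, with probability tending to one. As $T\to0$, the profile $1-q^2$ is replaced by $1-|q|$.

### 2.2 The overlap distribution averaged over the couplings

Let $\mathcal S_k$ be the space of traceless real symmetric $k\times k$ matrices, with the Lebesgue measure $dA$ given by the norm $(\operatorname{tr}A^2)^{1/2}$. Its dimension is

$$\gamma_k=\frac{(k-1)(k+2)}2.$$

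Lemma 1 below defines constants $\alpha_k\in(0,\infty)$, the amplitudes for a collision of the $k$ largest eigenvalues. It also proves Eq. (3), with $a_1=\pi\alpha_2$. In the next three theorems $J$ is a GOE matrix and $T$ is fixed.

**Theorem 2.** *For each $n\ge2$, locally uniformly in $G$,*

$$\lim_{N\to\infty}N^{\gamma_n/3}\,\overline{P_J(TI+q_*G)}=\alpha_n\Big(\frac{2T}{q_*}\Big)^{\gamma_n}q_*^{-n(n-1)/2}\int_{\mathcal S_n}\Psi_A(G)\,dA<\infty.\tag{13}$$

When $n=2$, the matrix $A$ has eigenvalues $\pm\kappa$ and $dA=4\pi\kappa\,d\kappa$. Hence, for $|q|<q_*$,

$$\lim_{N\to\infty}N^{2/3}\,\overline{P_J(q)}=\frac{16\,a_1T^2}{\pi q_*^2\sqrt{q_*^2-q^2}}\int_0^\infty\frac{\kappa\,I_0(2\kappa q/q_*)}{I_0(\kappa)^2}\,d\kappa.\tag{14}$$

As $|q|\uparrow q_*$, the right side is asymptotic to $\frac32a_1T^2(q_*-|q|)^{-3}$. The Laplace transform considered in Ref. [5] is instead asymptotic to $4a_1T^2N^{-2/3}(1-q^2)^{-2}$. It has the correct power of $N$, but a double pole in place of a triple one.

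To treat the rest of the region $Q\succeq TI$, let $\mathcal K_k$ be the set of matrices $TI+q_*G$ with $G$ an $n\times n$ correlation matrix of rank at most $k$. Thus $\mathcal K_1$ consists of the replica symmetric matrix and its images under spin flips.

**Theorem 3.** *Let $2\le k\le n$. Let $\varphi$ be a continuous function on correlation matrices that vanishes in a neighbourhood of $\mathcal K_{k-1}$. Then*

$$\lim_{N\to\infty}N^{\gamma_k/3}\,\overline{\langle\varphi(R)\rangle}=\alpha_k\Big(\frac{2T}{q_*}\Big)^{\gamma_k}\int_{\mathcal S_k}dA\int\varphi\big(TI+q_*(\omega^a\cdot\omega^c)_{a,c}\big)\prod_{a=1}^n\nu_A(d\omega^a),\tag{15}$$

*and the integral converges absolutely.*

Each $\nu_A$ has full support. Every sufficiently small fixed ball around a point of $\mathcal K_k\setminus\mathcal K_{k-1}$ therefore has averaged probability of exact order $N^{-\gamma_k/3}$. The region of zero free energy cost found in Ref. [7] splits by rank into layers with exponents $\frac23,\frac53,3,\dots$

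The case $n=3$, $k=2$ gives the rate of ultrametricity. For $0<\varepsilon<q_*$ there is a constant $0<c_{\varepsilon,T}<\infty$ such that

$$\overline{\big\langle\mathbf 1\{R_{23}<\min(R_{12},R_{13})-\varepsilon\}\big\rangle}\sim c_{\varepsilon,T}\,N^{-2/3}.\tag{16}$$

Indeed, the closure of this event avoids $\mathcal K_1$. Its boundary is null for the limiting measure, under which the three angles have a density. Finally, the event is open and contains the configuration $\omega^2=-\omega^3\perp\omega^1$.

The peaks have typical width $N^{-1/3}$ [8]. Our last result shows that this scale fails in mean square.

**Theorem 4.** *As $N\to\infty$,*

$$\overline{\big\langle(|R_{12}|-q_*)^2\big\rangle}\sim a_1T^2\,N^{-2/3}\ln N.\tag{17}$$

In the proofs $N$ is large. The constants $c,C$ may depend on the fixed parameters, but not on $N$ or $J$.

## 3. The first gaps and the eigenvalues seen from $\lambda_{\max}$

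Put $x_j=N^{2/3}(\lambda_j-2)$. We use three known facts about the GOE.

* **(E1)** For each $k$, the vector $(x_1,\dots,x_k)$ converges in law to a vector with almost surely distinct coordinates [13].
* **(E2)** All moments of $x_1$ and of $\|J\|$ are bounded uniformly in $N$, and $\Pr[d_N>5]\le Ce^{-cN}$. This follows from Ref. [14] and Gaussian concentration.
* **(E3)** All moments of $\zeta=\sum_j(\mathrm i-x_j)^{-1}-N^{1/3}$ are bounded uniformly in $N$.

Fact (E3) is Theorem 1.1 of Ref. [15] at $z=2+\mathrm iN^{-2/3}$. At this point the theorem bounds each $L^p$ distance between the empirical and semicircle Stieltjes transforms by $C_pN^{-1/3}$, and the semicircle transform is $-1+O(N^{-1/3})$.

We must resolve gaps of order $1/N$, far below the scale of (E1). Log-concavity makes this possible; see Ref. [16] for its use in $\beta$-ensembles. Let $A_N\in\mathcal S_k$ be the traceless part of $N^{2/3}O\operatorname{diag}(d_1,\dots,d_k)O^T$, where $O$ is Haar distributed and independent of $J$.

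**Lemma 1.** *For $k\ge2$, the matrix $A_N$ has a PDF $f_N$ that is maximal at the origin. In a fixed neighbourhood of the origin, $f_N$ converges uniformly to a continuous function, whose value $\alpha_k$ at the origin is positive. In particular,*

$$\Pr[N^{2/3}d_k\le t]\le Ct^{\gamma_k}\qquad\text{for all }t>0.\tag{18}$$

*Proof.* Let $y$ be the vector of eigenvalues of $A_N$ in random order. It lies in the hyperplane $\sum_iy_i=0$, and the $k$ largest eigenvalues of $J$ are $\mu-N^{-2/3}y_i$, where $\mu$ is their mean. The measure $dA$ induces the weight $\prod_{i<i'}|y_i-y_{i'}|$, which is the interaction among these eigenvalues in Eq. (1). Hence $f_N$, as a function of $y$, is proportional to the integral over $\mu,\lambda_{k+1},\dots,\lambda_N$ of

$$e^{-\frac N4\left[\sum_i(\mu-N^{-2/3}y_i)^2+\sum_{j>k}\lambda_j^2\right]}\prod_{i\le k<j}(\mu-N^{-2/3}y_i-\lambda_j)_+\prod_{k<j<l}(\lambda_j-\lambda_l)_+.$$

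This integrand is jointly log-concave. By Prékopa's theorem [17], $f_N(y)$ is log-concave. It is also symmetric, and $0$ is the barycentre of the permutations of $y$, so it is maximal at $0$.

By (E1), $y$ lies with probability at least $1/2$ in a fixed compact set that avoids $0$. So $f_N(y_N)\ge c$ at some point $y_N$ with $|y_N|\ge c$. The convex hull of the permutations of $y_N$ contains a ball $|y|\le2\rho$ with $\rho>0$ fixed. To see this, note that the scalar product of a random permutation of $y_N$ with a unit vector of the hyperplane has mean $0$, mean square $|y_N|^2/(k-1)$ and modulus at most $|y_N|$. Its maximum is thus at least $|y_N|/(2k-2)$.

It follows that $f_N\ge c$ on this ball. For $|y|\le\rho$ we get

$$f_N(y)\ge\sqrt{f_N(0)f_N(2y)}\ge\sqrt{cf_N(0)}.$$

Since $f_N$ has total mass one, $f_N(0)\le C$. The concave functions $\ln f_N$ are therefore uniformly bounded on $|y|\le2\rho$, and hence uniformly Lipschitz on $|y|\le\rho$. By (E1), all their subsequential uniform limits there coincide. Finally, Eq. (18) follows from $f_N\le C$. ∎

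For $k=2$, the PDF of $r=N^{2/3}g$ is $\pi r$ times the value of $f_N$ at $\operatorname{diag}(r/2,-r/2)$. This proves Eq. (3) with $a_1=\pi\alpha_2$.

We next control the other eigenvalues. Set $\Sigma_m=N^{-1}\sum_{j>m}d_j^{-1}$, and define the event

$$\Omega_m=\{d_N\le5,\ \ d_{m+1}\ge N^{-5/6},\ \ |\Sigma_m-1|\le N^{-1/12}\}.$$

**Lemma 2.** *The following hold for the GOE.*

(a) *The matrix $J$ is $(n,\delta)$-regular with probability tending to one, and $\ln\mathcal D_n$ is tight.*

(b) *If $\delta$ is small enough in terms of $n$, then for every fixed $L$ the probability that $Nd_n\le L$ and $J$ is not $(n,\delta)$-regular is $o(N^{-\gamma_n/3})$.*

(c) *$\Pr[\Omega_m^c]\le CN^{-\gamma_{m+1}/6}$.*

(d) *For $m\ge2$, the average of $(\Sigma_m-1)^2+N^{-2}\sum_{j>m}d_j^{-2}$ is $O(N^{-2/3})$.*

*Proof.* For real $t>x_{k+1}$, put $\xi=1+(1+|t|)/(t-x_{k+1})$. Then $|\mathrm i-x_j|\le\xi(t-x_j)$ for $j>k$. Also $\sum_j|\mathrm i-x_j|^{-2}=-\operatorname{Im}\zeta\le|\zeta|$. Comparing $(t-x_j)^{-1}$ with $(\mathrm i-x_j)^{-1}$ gives

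$$\sum_{j>k}\frac1{(t-x_j)^2}\le\xi^2|\zeta|,\qquad\Big|\sum_{j>k}\frac1{t-x_j}-N^{1/3}\Big|\le k+|\zeta|+(1+|t|)\,\xi\,|\zeta|.\tag{19}$$

For (a), take $k=n$. By (E1) and (E3), the second bound is tight, uniformly for $t\in[x_n,x_1]$. This gives Eq. (8) with probability tending to one. It also gives the tightness of

$$\ln\mathcal D_n=\frac12\sum_{a=2}^n\int_{x_a}^{x_1}\Big(\sum_{j>n}\frac1{t-x_j}-N^{1/3}\Big)dt.\tag{20}$$

For (b), we may assume that $|\zeta|,|x_1|\le N^{\delta/4}$ and $d_N\le5$, since the contrary has probability smaller than any power of $N$. Suppose that $Nd_n\le L$ and $d_{n+1}\ge2N^{2\delta-1}$. Then $\lambda_n-\lambda_{n+1}\ge N^{2\delta-1}$, and Eq. (19) bounds the supremum in Eq. (8) by $CN^{-5\delta/4}$. So $J$ is regular. By Eq. (18), the event $d_{n+1}<2N^{2\delta-1}$ has probability $O(N^{-(1/3-2\delta)\gamma_{n+1}})$. This is $o(N^{-\gamma_n/3})$ for small $\delta$.

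The same computation with $k=m$, $t=x_1$ and $\delta=1/12$ proves (c).

For (d), use Eq. (19) at $t=x_1$ together with Hölder's inequality. The fourth moment of $(x_1-x_{m+1})^{-1}$ is bounded by Eq. (18), because $\gamma_{m+1}\ge5$. ∎

## 4. The overlap distribution for a fixed value of the couplings

We work in the eigenbasis of $J$. As is classical [1], the modes far from the edge are treated as Gaussian variables. We write $\mathsf E$ and $\mathsf P$ for these auxiliary Gaussian averages and probabilities.

### 4.1 Two elementary estimates

Let $Y$ be a matrix with $n$ columns and independent centred Gaussian entries. Suppose that all variances are at most $N^{-2\delta}$, and that in each column they sum to $T+O(N^{-\delta})$. The entries of $W=Y^TY$ are Gaussian polynomials of degree two with variance $O(N^{-2\delta})$. By hypercontractivity,

$$\mathsf E\|W-TI\|^p\le C_pN^{-p\delta}\qquad\text{for every }p\ge1.\tag{21}$$

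In particular, $\mathsf P(\|W-TI\|>\varepsilon)$ is smaller than any power of $N$.

**Lemma 3.** *Let $B=\operatorname{diag}(B_1,\dots,B_m)$ with $0=B_1\le\dots\le B_m$, and put $\Theta=\prod_j(1+B_j)^{-1/2}$. For $n\le m$ and $\varepsilon>0$, uniformly in $B$,*

$$\int e^{-\varepsilon\operatorname{tr}E^TBE}\,dE\le C\Theta^n,\qquad M(B)\ge c\,\Theta,\tag{22}$$

*where $E$ runs over $m\times n$ frames. Consequently:*

* *$M(tB)\asymp\Theta$ for $t$ in compact subsets of $(0,\infty)$;*
* *$\nu_B(\omega\cdot B\omega\ge y)\le Ce^{-y/2}$;*
* *$|\partial_t\ln M(tB)|\le C$ for $\frac12\le t\le2$.*

*Proof.* The integral of $\exp[-\varepsilon\operatorname{tr}U^T(I+B)U]$ over $m\times n$ matrices equals $C\Theta^n$. Use Eq. (6) and keep only the region $\frac12I\preceq A\preceq I$. There $\operatorname{tr}U^T(I+B)U\le n+\operatorname{tr}E^TBE$, which gives the first bound.

For the second bound, restrict the integral to $|\omega_j|\le[2m(1+B_j)]^{-1/2}$ for all $j\ge2$. This set has measure at least $c\Theta$, and on it $\omega\cdot B\omega\le\frac12$.

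The first consequence follows from Eq. (22) with $n=1$. It shows that the exponential moment $M(B/2)/M(B)$ is bounded, which gives the other two. ∎

### 4.2 Proof of Theorem 1

Let $F_n(Q)$ be the density of $X^TX$ under the measure $e^{b\operatorname{tr}X^TJX}dX$ on $N\times n$ matrices. By Eq. (6),

$$F_n(Q)=c_{N,n}(\det Q)^{(N-n-1)/2}\int e^{b\operatorname{tr}(QE^TJE)}\,dE.\tag{23}$$

Conditioning each column of $X$ to have unit length produces $n$ independent replicas. Hence

$$P_J(Q)=\frac{F_n(Q)}{F_1(1)^n}.\tag{24}$$

Set $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\Pi(\ell)=\prod_{j>n}[\pi/(b(\ell-\lambda_j))]^{1/2}$.

**The numerator.** Split $X$ into its first $n$ rows $U=OA^{1/2}$ and the remaining rows $V$. Then $A=Q-V^TV$. With $Y=VO^T$, the exponent becomes

$$b\operatorname{tr}(\Lambda OQO^T)-b\sum_{a\le n<j}(\lambda_a-\lambda_j)Y_{ja}^2.$$

This gives the exact formula

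$$F_n(Q)=c_{n,n}\prod_{a\le n}\Pi(\lambda_a)\int e^{b\operatorname{tr}(\Lambda OQO^T)}\;\mathsf E\big[{\det}_+^{-1/2}(OQO^T-W)\big]\,dO.\tag{25}$$

Here $W=Y^TY$, and the $Y_{ja}$ are independent centred Gaussians of variance $T/[N(\lambda_a-\lambda_j)]$. The symbol ${\det}_+^{-s}$ means $\det^{-s}$ on positive definite matrices and zero elsewhere.

Equation (25) holds for every $Q\succ0$, because both sides are continuous. Indeed, the expectation is a convolution of two functions supported on the positive cone. One is locally integrable. The other is the density of $W$, which is locally bounded for $N\ge2n+1$ by Eq. (6).

The singularity in Eq. (25) is harmless. Condition on all but the last $n$ rows $Z$ of $Y$, so that $OQO^T-W=H-Z^TZ$ with $H\preceq OQO^T$. Since $d_N\le5$, the density of $Z$ is at most $CN^{n^2/2}$. For $H\succ0$,

$$\int{\det}_+^{-3/4}(H-Z^TZ)\,dZ=(\det H)^{n/2-3/4}\int{\det}_+^{-3/4}(I-Z^TZ)\,dZ\le C,$$

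where the last integral is seen to converge by passing to singular values. Thus $\mathsf E[{\det}_+^{-3/4}(OQO^T-W)]\le CN^{n^2/2}$.

By Eq. (8), the bound (21) applies to $W$. Choose $\varepsilon$ less than half the smallest eigenvalue of $q_*G$. By Hölder's inequality, the event $\|W-TI\|>\varepsilon$ contributes less than any power of $N$ to the expectation in Eq. (25). On its complement the determinant is smooth. Therefore, uniformly in $O$,

$$\mathsf E\big[{\det}_+^{-1/2}(OQO^T-W)\big]=q_*^{-n/2}(\det G)^{-1/2}\big(1+O(N^{-\delta})\big).\tag{26}$$

**The denominator.** The same splitting for a single column gives

$$F_1(1)=c_{n,1}\int e^{b\ell}\,\Pi(\ell)\;\mathsf E\big[(1-|v|^2)^{n/2-1}\mathbf 1_{|v|<1}\big]\,d\omega,\qquad\ell=\omega\cdot\Lambda\omega,$$

where $v_j$ has variance $T/[N(\ell-\lambda_j)]$. The function under $\mathsf E$ is bounded because $n\ge2$. By Eq. (21), its expectation is $q_*^{n/2-1}(1+O(N^{-\delta}))$.

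By Eq. (8), the logarithmic derivative of $e^{b\ell}\Pi(\ell)$ on $[\lambda_n,\lambda_1]$ is

$$b-\tfrac12\sum_{j>n}(\ell-\lambda_j)^{-1}=bq_*\big(1+O(N^{-\delta})\big).$$

Moreover $bq_*(\lambda_1-\ell)=\omega\cdot B\omega$. So the integral of $e^{b\ell}\Pi(\ell)$ lies between the two values $e^{b\lambda_1}\Pi(\lambda_1)M((1\pm CN^{-\delta})B)$. Lemma 3 then yields

$$F_1(1)=c_{n,1}\,q_*^{n/2-1}\,e^{b\lambda_1}\Pi(\lambda_1)\,M(B)\big(1+O(N^{-\delta})\big).\tag{27}$$

**The ratio.** Since $Q=TI+q_*G$ has trace $n$,

$$b\operatorname{tr}(\Lambda OQO^T)=nb\lambda_1-\frac N2\sum_{a\le n}d_a-\operatorname{tr}(BOGO^T).$$

Inserting Eqs. (25)–(27) into Eq. (24) gives Eq. (9). The statement about the GOE is Lemma 2(a). ∎

Laplace's method in Eq. (23) also treats the opposite order of limits. At fixed $N$ and $|q|<1$, one has $T\ln P_J(q)\to-Ng(1-|q|)/2$ as $T\to0$. So Eq. (4) fails in that order as well.

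### 4.3 Bounds that allow further degeneracies

To average, we need bounds that remain valid when $\lambda_{n+1}$ is also close to $\lambda_1$. Let $W_k$ be the Gram matrix of the $n$ vectors $(\sigma_j^a)_{j>k}$, and put $\tau_a=1-(W_k)_{aa}$. Given these vectors, Eq. (2) shows that the replicas are independent, with

$$(\sigma_1^a,\dots,\sigma_k^a)=\sqrt{\tau_a}\,\omega^a,\qquad\omega^a\sim\nu_{\tau_ab\operatorname{diag}(d_1,\dots,d_k)}.\tag{28}$$

**Lemma 4.** *Fix $m\ge n+2$, $\varepsilon>0$ and $K>0$. On $\Omega_m$:*

(a) *$\langle\mathbf 1\{\|W_k-TI\|>\varepsilon\}\rangle\le Ce^{-cNd_{k+1}}+CN^{-K}$ for $1\le k\le m$;*

(b) *$\langle\|W_2-TI\|^2\rangle\le C\big[(\Sigma_m-1)^2+N^{-2}\sum_{j>m}d_j^{-2}+(Nd_3)^{-2}+N^{-K}\big]$;*

(c) *$P_J(TI+q_*G)\le Ce^{-cNd_n}+CN^{-K}$, locally uniformly in $G$.*

*Moreover, for every symmetric $J$ and locally uniformly in $G$,*

$$P_J(TI+q_*G)\le C\,[N(1+\|J\|)]^{n(n-1)/2}.\tag{29}$$

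*Proof.* Take $B=b\operatorname{diag}(d_1,\dots,d_m)$ in Lemma 3, so that $\Theta\ge cN^{-m/2}$. Let $\mathsf P$ be the Gaussian law of $v=(v_j)_{j>m}$ with variances $T/(Nd_j)$. On $\Omega_m$, Eq. (21) holds for $n$ independent copies of $v$, with $\delta=1/12$.

The Gibbs law of $(\sigma_j)_{j>m}$ has density $\psi(|v|^2)/\mathsf E\psi$ with respect to $\mathsf P$, where

$$\psi(s)=(1-s)^{m/2-1}M((1-s)B)\,\mathbf 1_{s<1}.$$

We have $\psi\le1$ everywhere, and $\psi\asymp\Theta$ for $|s-T|\le q_*/2$. Hence $\mathsf E\psi\ge c\Theta$. It follows that every function $0\le f\le1$ of the $n$ vectors satisfies

$$\langle f\rangle\le C\,\mathsf Ef+CN^{-K}.\tag{30}$$

This proves (a) for $k=m$. Since $W_m$ is bounded under the Gibbs measure, it also bounds $\langle\|W_m-TI\|^2\rangle$ by the right side of (b), through the Gaussian second moment.

For $k<m$, use Eq. (28) at level $m$. Then

$$\|W_k-W_m\|\le\frac1{bd_{k+1}}\sum_a\omega^a\cdot B\omega^a.$$

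All the $\tau_a$ exceed $q_*/2$, except with Gibbs probability $O(N^{-K})$. In that case each $\omega^a\cdot B\omega^a$ has a uniform exponential tail, by Lemma 3. This proves (a) and (b).

For (c), split off the first $m$ rows in Eq. (24). This gives

$$P_J(Q)=\frac{\mathsf E\,h(Q-W)}{(c_{m,1}\,\mathsf E\psi)^n},\qquad h(A)=c_{m,n}(\det A)^{(m-n-1)/2}\,\mathbf 1_{A\succ0}\int e^{-\operatorname{tr}(AE^TBE)}\,dE,$$

where $W$ is the Gram matrix of $n$ independent copies of $v$. The function $h$ is continuous, and it is bounded by $C$ for $A\preceq Q$.

For a small fixed $\eta>0$, we have $Q-W\succeq\eta I$ except with probability smaller than any power of $N$. Ky Fan's inequality gives $\operatorname{tr}E^TBE\ge bd_n$. So when $Q-W\succeq\eta I$, Eq. (22) gives $h(Q-W)\le Ce^{-\eta bd_n/2}\Theta^n$. Dividing by $(\mathsf E\psi)^n\ge c\Theta^n$ proves (c).

Finally, Eq. (23) shows that $\ln P_J$ has gradient at most $CN(1+\|J\|)$ near the compact set considered. Since $P_J$ is a PDF in $n(n-1)/2$ variables, Eq. (29) follows. ∎

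## 5. Asymptotic behaviors of the averaged quantities

Throughout this section we fix $K>\gamma_n$, and then take $m$ large. By Lemma 2(c), the event $\Omega_m^c$ contributes $O(N^{-K})$ to the average of any bounded observable. The same holds for $P_J$, by Eq. (29), (E2) and the Cauchy–Schwarz inequality.

Let $B=bq_*\operatorname{diag}(d_1,\dots,d_k)$. After a Haar rotation, its traceless part is $(q_*/2T)N^{1/3}A_N$. Let $\Phi$ be a continuous function of a symmetric matrix, invariant under rotations and under adding multiples of $I$. Lemma 1 gives, for fixed $L$,

$$N^{\gamma_k/3}\;\overline{\Phi(B)\,\mathbf 1_{Nd_k\le L}}\longrightarrow\alpha_k\Big(\frac{2T}{q_*}\Big)^{\gamma_k}\int_{\mathcal S_k(L)}\Phi(A)\,dA.\tag{31}$$

Here $\mathcal S_k(L)$ is the compact set on which the extreme eigenvalues differ by at most $q_*L/2T$. In addition, Eq. (18) gives

$$\overline{e^{-cNd_k}\,\mathbf 1_{Nd_k>L}}\le Ce^{-cL/2}N^{-\gamma_k/3}.\tag{32}$$

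### 5.1 Proof of Theorem 2

Take $k=n$, and choose $\delta$ as in Lemma 2(b). We distinguish three kinds of samples.

* Suppose that $Nd_n\le L$ and $J$ is regular. Equations (8) and (20) give $|\ln\mathcal D_n|\le CLN^{-\delta}$. By Theorem 1, $P_J=q_*^{-n(n-1)/2}\Psi_B(G)+o(1)$, uniformly.
* The non-regular samples with $Nd_n\le L$ have probability $o(N^{-\gamma_n/3})$. On $\Omega_m$ they have $P_J\le C$, by Lemma 4(c). They are therefore negligible.
* The samples with $Nd_n>L$ contribute at most $Ce^{-cL/2}N^{-\gamma_n/3}+O(N^{-K})$, by Lemma 4(c) and Eq. (32).

Apply Eq. (31) with $\Phi(B)=\Psi_B(G)$. Applied to $L<Nd_n\le L'$, the third estimate also bounds the integral of $\Psi_A(G)$ over $\mathcal S_n(L')\setminus\mathcal S_n(L)$ by $Ce^{-cL/2}$. So the integral in Eq. (13) converges. Letting $N\to\infty$ and then $L\to\infty$ proves the theorem, all estimates being locally uniform in $G$. ∎

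### 5.2 Proof of Theorem 3

We may assume $\varphi\ge0$. The matrix $R$ is the sum of $W_{k-1}$ and a Gram matrix of rank at most $k-1$. If $\|W_{k-1}-TI\|\le\varepsilon$, then $R$ lies within $C\varepsilon$ of $\mathcal K_{k-1}$, and so $\varphi(R)=0$ for small $\varepsilon$. Lemma 4(a) therefore gives

$$\langle\varphi(R)\rangle\le Ce^{-cNd_k}+CN^{-K}\qquad\text{on }\Omega_m.$$

Together with Eq. (32), this controls the samples with $Nd_k>L$.

By Eq. (18), the samples with $Nd_{k+1}<\ln N$ have probability $o(N^{-\gamma_k/3})$. On the remaining samples of $\Omega_m$, Lemma 4(a) shows that $W_k\to TI$ in Gibbs probability, uniformly in $J$.

Now suppose also that $Nd_k\le L$. The Bingham parameters in Eq. (28) are then bounded, and $\tau_a\to q_*$. Hence $\langle\varphi(R)\rangle=\Phi(B)+o(1)$ uniformly, where $\Phi(A)$ is the inner integral in Eq. (15). We conclude from Eq. (31), letting $N\to\infty$ and then $L\to\infty$ as in Section 5.1. ∎

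### 5.3 Proof of Theorem 4

Use Eq. (28) with $n=k=2$, and write $\omega^a=(\cos\theta_a,\sin\theta_a)$. Then $R_{12}=\sqrt{\tau_1\tau_2}\cos(\theta_1-\theta_2)+(W_2)_{12}$, so that

$$|R_{12}|-q_*=-q_*S+O(\|W_2-TI\|),\qquad S=1-|\cos(\theta_1-\theta_2)|.$$

Since $\gamma_3=5>2$, Eq. (18) gives $\overline{(Nd_3)^{-2}}=O(N^{-2/3})$. By Lemmas 4(b) and 2(d), the error term has averaged mean square $O(N^{-2/3})$. By Minkowski's inequality, it suffices to prove that

$$q_*^2\,\overline{\langle S^2\rangle}\sim a_1T^2N^{-2/3}\ln N.\tag{33}$$

Given the coordinates $j\ge3$, the angles are independent. Their densities are proportional to $e^{-y_a\sin^2\theta}$, with $y_a=\tau_abg$. Reduce the angles modulo $\pi$ to $(-\pi/2,\pi/2]$. As $y_a\to\infty$, the variable $\sqrt{2y_a}\,\theta_a$ converges with all its moments to a standard Gaussian. Moreover $S=\frac12(\theta_1-\theta_2)^2+O(\theta_1^4+\theta_2^4)$. The conditional mean of $S^2$ is thus asymptotic to

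$$\frac34\Big(\frac1{2y_1}+\frac1{2y_2}\Big)^2.$$

Fix a small $\varepsilon>0$, and then a large $L$. If $Ng>L$ and $|\tau_a-q_*|\le\varepsilon$ for $a=1,2$, this conditional mean equals

$$\big(1+O(\varepsilon)\big)\,\frac{3T^2}{(q_*Ng)^2}.$$

The excluded cases are negligible in Eq. (33). The event $Ng\le L$ has probability $O(N^{-2/3})$. The event that some $|\tau_a-q_*|$ exceeds $\varepsilon$ has averaged probability $O(N^{-5/3})$, by Lemma 4(a) and Eq. (18).

Let $p_N$ be the PDF of $N^{2/3}g$. By Lemma 1, $p_N(r)/r$ converges uniformly near $0$ to a continuous function with value $a_1$ at $0$. Therefore

$$\overline{(Ng)^{-2}\,\mathbf 1_{Ng>L}}=N^{-2/3}\int_{LN^{-1/3}}^\infty\frac{p_N(r)}{r^2}\,dr\sim\frac{a_1}3\,N^{-2/3}\ln N.$$

Letting $\varepsilon\to0$ gives Eq. (33). ∎

## 6. Conclusion

We have determined how the eigenvalues near $\lambda_{\max}$ control the overlaps of the spherical spin glass between its two peaks, at fixed $0<T<1$. In a typical sample, the first gap fixes the overlap PDF up to a factor of order one, with the profile $q_*-|q|$ in the exponent. The remaining factor is the explicit function $\mathcal D_2$ of the near-extreme eigenvalues.

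Averages are dominated by samples in which $k$ eigenvalues lie within a distance of order $1/N$. The codimension $\gamma_k$ of this degeneracy sets the decay rate for overlap matrices with $Q-TI$ of rank $k$. In particular, the averaged rate of ultrametricity cannot be improved beyond $N^{-2/3}$, and the mean square rate of replica symmetry cannot be improved beyond $N^{-2/3}\ln N$.

We have proved that the amplitudes $\alpha_k$, including $a_1=\pi\alpha_2$, exist and are positive, but we have not evaluated them. Theorem 1 applies to any couplings that satisfy Eq. (8), whereas Theorems 2–4 use the GOE law through Lemma 1. Extending them to Wigner matrices would require the PDF of the first gaps on the scale $1/N$.
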